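# A Square-Root Law for Introspective Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

How many forecasts must be tried in public before one can make forecasts that survive their own announcement? With $N$ possible forecasts, randomized trials turn a PAC learner for the dynamics into such a forecaster at a cost linear in $N$. We characterize the structural assumptions that lower this exponent. In particular, if a local fixed-point theorem (such as those of Brouwer, Tarski, or Banach) guarantees that correct forecasts exist, an efficient reduction brings the cost down to about $\sqrt N$. Assuming one-way functions, this is optimal for continuous responses in every fixed dimension above one. The lower bound holds even when the dynamics are easy to learn, their fixed points are easy to compute, and an unbounded forecaster needs very few trials.

## 1 Introduction

An announced forecast can change the outcome that it describes. It comes true exactly when it is a fixed point of the world's response, and Simon [1954] observed that continuity of the response guarantees such a point. Michael [2015] asked how correct forecasts can be *learned* when each state of the world is exposed to only one announcement. He showed that learnability of the dynamics suffices, with a dependence on the number $N$ of labels that is in general at least linear. He left open whether structure on the labels permits a sub-linear, or even logarithmic, dependence.

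We answer this question for the number of trials, which is the resource behind the linear lower bound.

*(i)* We associate a *width* $c\le N$ with every structural assumption (Definition 2). Local fixed-point theorems have constant width (Proposition 1).

*(ii)* We turn any learner that needs $m$ examples to learn the dynamics into a forecaster that needs $\tilde O(m\sqrt{cN}/\varepsilon)$ trials (Theorem 1). Consequently, an exponent below one is achievable exactly when the width has an exponent below one (Corollary 1).

*(iii)* We show that the factor $\sqrt{cN}$ cannot be improved for any width (Theorem 2).

*(iv)* For continuous responses and succinctly described dynamics, we show that the product $m\sqrt N/\varepsilon$ is optimal among efficient forecasters up to logarithms, if one-way functions exist (Theorem 3). This also rules out time polylogarithmic in $N$.

In the environments of Theorem 3, ordinary prediction is easy, and so is finding a correct forecast for known dynamics. The difficulty comes from having to do both.

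## 2 Overview

We first place the results among earlier ones, and credit the ideas that the proofs use.

### 2.1 Performative Prediction

Introspective forecasting is now mostly studied as performative prediction [Perdomo *et al.*, 2020]. Kim and Perdomo [2023] also learn from randomized trials, at a cost polynomial in the number of decisions. Perdomo [2025] and Farina and Perdomo [2026] obtain efficient algorithms by asking for *randomized* predictors that are calibrated or stable on average. Their individual forecasts need not come true.

Anagnostides *et al.* [2026] prove that deterministic stability is PPAD-hard, already for known responses. Our lower bound has a different source, since it holds where known responses are easy to solve.

### 2.2 Fixed-Point Search

Finding a fixed point of an unknown continuous map on a $k$-dimensional grid of $N$ points takes $\Theta(N^{1-1/k})$ queries for fixed $k\geq 2$ [Hirsch *et al.*, 1989; Chen and Teng, 2007; Chen and Deng, 2008]. Simulating a fixed-point algorithm therefore cannot reach $\sqrt N$ when $k\ge3$.

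With unbounded computation, one can instead eliminate candidate dynamics by halving [Littlestone, 1988]. Huang *et al.* [2024] combine halving with a fixed-point argument to learn equilibria of mean-field games. Proposition 3 is the counterpart of that idea here, and is included only for comparison. Width itself is a fractional relative of the certificate sizes used in exact learning [Hegedüs, 1995; Hellerstein *et al.*, 1996].

### 2.3 Sketching and Repairing

Our forecaster first runs a randomized trial that is too small to reveal the response. For constant width, it obtains a sketch with about $\sqrt N$ wrong entries. The fixed-point theorem then locates errors: either the sketch has a fixed point, which can be tested, or it violates a hypothesis of the theorem, which shows where it is wrong. About $\sqrt N$ tests suffice. Aldous [1983] balances sampling against local improvement in a similar way.

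The tests cannot be run on a single state, so they are simulated by learned hypotheses. Learning each step separately, as in forward training [Ross and Bagnell, 2010], would square their number. We avoid this by the recursive rewinding of Schulman [1992].

### 2.4 Ordered Disclosure

Our lower bounds use dynamics in which each observation discloses everything before it in a hidden order, and nothing after it. Blum [1994] introduced this device to separate efficient PAC learning from efficient online learning; see also [Foster *et al.*, 2024].

Here the forecaster chooses its own queries, so the order must be hidden inside a continuous map. We hide it along a random path of about $\sqrt N$ legs. Paths are a standard source of hard fixed-point problems [Hirsch *et al.*, 1989], and our path is related to those used for local search [Zhang, 2009; Sun and Yao, 2009].

## 3 Framework

We use the model of Michael [2015], with the predicted feature and the recorder fixed. An ***environment*** consists of a set $\mathcal L$ of $N\ge 2$ labels, a finite set $\mathcal S$ of states, a class $\mathcal T$ of dynamics $t:\mathcal S\to\mathcal S$, a feature $f:\mathcal S\to\mathcal L$, and a recorder $\lhd:\mathcal S\times\mathcal L\to\mathcal S$. Both $f$ and $\lhd$ are known and efficiently computable.

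Nature chooses $t\in\mathcal T$ and a distribution $\mathcal D$ over $\mathcal S$. The ***response*** at a state $s$ is
$$r_s(l)=f(t(s\lhd l)).$$
Let $\alpha$ be the probability that $r_s$ has no fixed point when $s\sim\mathcal D$.

In a ***trial***, the forecaster sees a fresh $s\sim\mathcal D$, chooses one label $l$, and sees the successor state $t(s\lhd l)$. The ***accuracy*** of $h:\mathcal S\to\mathcal L$ is $\Pr_s[r_s(h(s))=h(s)]$, which is at most $1-\alpha$. A forecaster ***succeeds*** if for all $t$ and $\mathcal D$ it returns, except with probability $\delta$, a hypothesis of accuracy at least $1-\alpha-\varepsilon$. We take $\varepsilon,\delta\in(0,1/2]$, and $\delta=1/2$ unless stated otherwise.

The original definition also allows time polynomial in the description length of an arbitrary function $\mathcal S\to\mathcal L$. We drop this allowance, which is exponential in the length of a state.

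**Definition 1 (Weak Learner).** *A **weak learner with $m$ examples** receives $m$ pairs $\langle x,t(x)\rangle$, for any $t\in\mathcal T$ and with $x$ drawn independently from any distribution over $\mathcal S$. With probability at least $1/2$, it returns $g:\mathcal S\to\mathcal L$ such that $\Pr_x[g(x)\ne f(t(x))]\le1/4$.*

A *causal* learner, which PAC learns $t$ itself, gives a weak learner by composition with $f$.

A structural assumption is a family $\mathcal G$ of maps $\mathcal L\to\mathcal L$. An environment ***conforms*** to $\mathcal G$ if all its responses lie in $\mathcal G$. We assume that some member of $\mathcal G$ has a fixed point.

**Definition 2 (Refuter and Width).** *A **$c$-refuter** for $\mathcal G$ is a randomized procedure that receives the table of any map $g:\mathcal L\to\mathcal L$ without fixed points, and outputs a label $l$ such that*
$$\Pr[r(l)\ne g(l)]\ge 1/c$$
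*for every $r\in\mathcal G$ that has a fixed point. The **width** of $\mathcal G$ is the least $c$ for which a $c$-refuter exists.*

**Proposition 1 (Fixed-Point Theorems Give Refuters).** *Every family has an $N$-refuter. Suppose that $\mathcal G$ consists of all maps satisfying a set of constraints, each involving the values at no more than $c$ labels, and that every member of $\mathcal G$ has a fixed point. Then $\mathcal G$ has a $c$-refuter.*

*Proof.* For the first claim, output a uniform label. For the second, $g$ has no fixed point, so it violates some constraint. Every $r\in\mathcal G$ differs from $g$ at one of the labels of that constraint. Output one of these uniformly. $\square$

Thus order-preserving maps of a finite lattice, and strict contractions of a finite metric space, have 2-refuters that run in time polynomial in $N$.

The same holds for the discrete form of Brouwer's theorem. Call a map $r$ from a cubic grid to itself ***continuous*** if
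$$(r(l)_i-l_i)\,(r(l')_i-l'_i)\ge0$$
for every coordinate $i$ and all $l,l'$ that are one grid step apart in the maximum norm. These are the direction-preserving maps of Iimura *et al.* [2005], and they have fixed points. Indeed, the multilinear interpolation of $r$ has a fixed point. The displacement there is an average of displacements with no opposing signs, so each of those with positive weight is zero.

Local constraints alone do not bound the width. On a cycle, the maps that move each label by $0$ or $+1$ have width $N$, as one sees by taking $g$ to be the rotation.

**Proposition 2 (Linear Dependence on Width).** *If $\mathcal G$ has width $c$, then some conforming environment has $\alpha=0$ and a weak learner with $O(\log N)$ examples, but requires at least $c/2-1$ trials.*

*Proof.* By the minimax theorem, there are a map $g$ without fixed points and a distribution over members $r\in\mathcal G$ with fixed points such that $\Pr_r[r(l)\ne g(l)]\le1/c$ for every $l$. By Carathéodory's theorem, we may take its support to have size at most $N+1$.

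Let $\mathcal T$ be this support, let $\mathcal S=\mathcal L$, let $s\lhd l=l$, and let $f$ be the identity. Returning any consistent member of $\mathcal T$ is a weak learner with $O(\log N)$ examples.

Let $\mathcal D$ be a point mass, and run a forecaster for $M$ trials with answers taken from $g$. Except with probability $(M+1)/c$, the random $r$ agrees with $g$ on all labels tried and on the final forecast. The forecaster then fails on $r$. So $(M+1)/c\ge1/2$. $\square$

## 4 Learnability

In this section, $\tilde O$ hides factors polylogarithmic in $mN/(\varepsilon\delta)$. We begin with a standard consequence of boosting [Freund, 1995].

**Lemma 1 (Boosting).** *Let $\gamma,\beta\in(0,1/2]$. Given a weak learner with $m$ examples, one can efficiently obtain error at most $\gamma$, except with probability $\beta$, from $M=O((m/\gamma)\log^2(m/(\gamma\beta)))$ examples.*

*Proof.* Let $J=\lceil9\ln(M/\beta)\rceil$. Draw $8J$ coin strings for the learner, and give each example weight 1. For each string in turn, run the learner on $m$ examples drawn according to the weights. Accept its hypothesis if the weighted error is at most $1/4$, and in that case halve the weights of the examples that it predicts correctly. Stop after $J$ acceptances. By Hoeffding's inequality, we get this far except with probability $e^{-9J/4}\le\beta/2$.

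The final total weight is at most $M(5/8)^J<2^{-J/2}$. Each example is therefore predicted correctly more than $J/2$ times, and the plurality vote is consistent with the sample.

Given the strings, this vote is specified by a subset of them and by $mJ$ indices of examples. The probability that some vote so specified is consistent but has error above $\gamma$ is at most $2^{8J}M^{mJ}e^{-\gamma(M-mJ)}\le\beta/2$. $\square$

We use the lemma through the following subroutine. Let $P$ be a known rule that assigns to each state $s$ a list $P(s)$ of $b$ labels.

> $\mathsf{Learn}(P,\eta)$: In each trial, record a uniform entry $l$ of $P(s)$. Apply Lemma 1, with $\gamma=\eta/b$, to the pairs $\langle s\lhd l,\,t(s\lhd l)\rangle$.

This takes $\tilde O(mb/\eta)$ trials. It returns $g$ such that, on average over $s$, at most $\eta$ entries $l$ of $P(s)$ have $g(s\lhd l)\ne r_s(l)$.

Next we simulate many adaptive announcements in one state. A ***history*** is a sequence of pairs $\langle l,l'\rangle$, and a pair is ***true*** at $s$ if $l'=r_s(l)$. A rule $\mathsf{next}(s,H)$, which names a label for each history $H$, determines a ***true history*** at $s$: repeatedly append the true pair for the label named.

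**Lemma 2 (Rewinding).** *Let $Q$ be polynomially bounded in $N/(\varepsilon\delta)$, and let $\mathsf{next}$ be defined on histories of length below $4Q$. Using $\tilde O(mQ/\varepsilon)$ trials, one can learn, except with probability $\delta/2$, a procedure that computes the first $Q$ pairs of the true history on all but an $\varepsilon/4$ fraction of states.*

*Proof.* Let $A$ be least with $2^A\ge2Q$, and take a complete binary tree of height $A$. Each node $v$ of height $a$ has a hypothesis $g_v$, and extends a given history $H$ by at most $2^a$ pairs as follows.

> A leaf appends $\langle l,g_v(s\lhd l)\rangle$, where $l=\mathsf{next}(s,H)$. An internal node runs its left child and then its right child. It compares the pairs that they added with $g_v$, and deletes the first pair that disagrees, together with all later pairs.

The procedure runs the root on the empty history. At all times, every label in the history is the one that $\mathsf{next}$ names for the preceding pairs. Hence any initial segment of true pairs is an initial segment of the true history.

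Let $P_v(s)$ list the labels on which $g_v$ is evaluated: one label at a leaf, and all labels added by the two children at an internal node. Pad it to length $2^a$. This list depends only on hypotheses that precede $v$ in post-order. We can therefore set $g_v=\mathsf{Learn}(P_v,\eta)$ in post-order, with $\eta=\varepsilon/(16A+8)$. Each level takes $\tilde O(m2^A/\eta)$ trials. Choose the confidence so that all calls succeed except with probability $\delta/2$, and suppose that they do.

Say that $v$ *errs* on $s$ if $g_v$ is wrong on an entry of $P_v(s)$. This has probability at most $\eta$ over $s$. Let $Y_v(s)$ be $2^a$ minus the length of the longest true initial segment of the pairs added by $v$.

A node that does not err adds only true pairs. If it is internal, it keeps exactly the longest true initial segment of what its children added. So if neither $v$ nor its left child errs, then $Y_v=Y_{\rm left}+Y_{\rm right}$. In all cases,
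$$Y_v\le Y_{\rm left}+Y_{\rm right}+2^a\cdot\mathbf 1[v\text{ or its left child errs}].$$
At a leaf, $\mathbb E Y_v\le\eta$. Summing over the tree gives $\mathbb E Y_{\rm root}\le(2A+1)2^A\eta$. By Markov's inequality, $Y_{\rm root}>2^{A-1}$ with probability at most $(4A+2)\eta=\varepsilon/4$. Otherwise the first $2^{A-1}\ge Q$ pairs are present and true. $\square$

**Theorem 1 (Square-Root Law).** *Suppose that an environment has a weak learner with $m$ examples, and conforms to a family with a $c$-refuter, where $c\le N$. Then a forecaster succeeds, for any $\varepsilon$ and $\delta$, with*
$$\tilde O\big(m\sqrt{cN}/\varepsilon\big)$$
*trials. It does not need to know $\alpha$. Training and forecasting take time polynomial in $N$, $m$, $1/\varepsilon$, $\log(1/\delta)$, and the running times of the learner, its hypotheses, and the refuter.*

*Proof.* Let $E=\lceil\sqrt{N/c}\,\rceil$ and $Q=\lceil 8c\,(E+\ln(8/(\varepsilon\delta)))\rceil=\tilde O(\sqrt{cN})$. Consider the following algorithm.

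> *Sketch.* Obtain $g=\mathsf{Learn}(P,\varepsilon E/4)$, where $P(s)$ lists all labels. The sketch at $s$ is the table $l\mapsto g(s\lhd l)$.
>
> *Repair.* Draw independent coin strings $\omega_0,\dots,\omega_{4Q-1}$. Let $g_{s,H}$ be the sketch overwritten by the pairs of $H$, in order. If $g_{s,H}$ has a fixed point, let $\mathsf{next}(s,H)$ be the first one. Otherwise, let it be the output of the refuter on $g_{s,H}$ with coins $\omega_{|H|}$.
>
> *Forecast.* Apply Lemma 2 to this rule. Let $h(s)$ be the label in the first computed pair of the form $\langle l,l\rangle$, or an arbitrary label if there is none.

The sketch takes $\tilde O(mN/(\varepsilon E))$ trials, and Lemma 2 takes $\tilde O(mQ/\varepsilon)$. Both are within the claimed bound, and the time bound is immediate. Set the confidence so that the sketch and Lemma 2 both succeed except with probability $\delta/2$ in total. By Markov's inequality, the sketch then has at most $E$ wrong entries on all but an $\varepsilon/4$ fraction of states.

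Fix such a state $s$ for which $r_s$ has a fixed point, and follow the true history. Call a step *productive* if it gives a pair $\langle l,l\rangle$ or corrects a wrong entry of the current table. If the table has a fixed point, the step is productive with certainty. Otherwise it is productive with conditional probability at least $1/c$, by Definition 2.

True pairs create no wrong entries, so any $E+1$ productive steps include a pair $\langle l,l\rangle$. Since $E\le Q/(2c)$, the Chernoff bound shows that the first $Q$ steps contain no such pair with probability at most $e^{-Q/(8c)}\le\varepsilon\delta/8$ over the coins. By Markov's inequality, except with probability $\delta/2$ over the coins, this happens on at most an $\varepsilon/4$ fraction of states.

Lemma 2 loses another $\varepsilon/4$. On all remaining states whose response has a fixed point, $h(s)$ is one. The accuracy is thus at least $1-\alpha-3\varepsilon/4$. $\square$

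Taking $c=N$ recovers the sufficient condition of Michael [2015]. Taking $c=2$ gives $\tilde O(m\sqrt N/\varepsilon)$ trials for continuous responses in any dimension, and for order-preserving responses on any finite lattice.

**Corollary 1 (Characterization of Sub-Linear Dependence).** *For a sequence of families $\mathcal G_N$, the following are equivalent:*

*(a) for some $\gamma>0$, every conforming environment that has a weak learner with $m$ examples can be learned with $\tilde O(mN^{1-\gamma}/\varepsilon)$ trials;*

*(b) for some $\gamma'>0$, the width of $\mathcal G_N$ is $O(N^{1-\gamma'})$.*

*Proof.* Theorem 1 gives (a) from (b), with $\gamma=\gamma'/2$. Proposition 2 gives (b) from (a), with any $\gamma'<\gamma$. $\square$

One might hope to close the gap between Proposition 2 and Theorem 1 with a better reduction. This is impossible.

**Theorem 2 (Tightness for Every Width).** *For all integers $b\ge1$ and $n\ge2$, there is an environment with $N=bn^2$ labels and $\alpha=0$ that conforms to a family of width at most $b+1$ and has a weak learner with 8 examples, but requires at least $\sqrt{bN}/16-1$ trials.*

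*Proof.* Let $\mathcal L=[n]\times[n]\times[b]$, and call the first coordinate the *layer*. Fix a map $\pi$ that preserves layers and has no fixed point. A response is given by points $p_i=(i,y_i,u_i)$ for $i\in[n]$, with $y_1=1$. It maps $p_i$ to $(i+1,y_{i+1},1)$ for $i<n$, fixes $p_n$, and equals $\pi$ elsewhere.

*Width.* Given $g$ without fixed points, take a label $l$ of the highest possible layer $i$ such that $g(l)=(i+1,y,u)$ for some $y,u$. If a response agrees with $g$ at $l$, then $y=y_{i+1}$. That response fixes $p_{i+1}$ or moves it up one layer, and $g$ does neither. So a uniform choice among $l$ and the $b$ labels $(i+1,y,\cdot)$ is a refuter. If no such $l$ exists, use the labels $(1,1,\cdot)$.

*Learner.* A state consists of a label and a note. The recorder overwrites the label, and $f$ reads it. The dynamics apply the response to the label $l$, and write the note $(p_1,\dots,p_i)$ if $l=p_i$, or the empty note otherwise.

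The example with the longest note, of length $i$, determines the dynamics on layers up to $i$. On higher layers, predict $\pi$ and the empty note. A test example is mispredicted only if its note is strictly longer than all 8 training notes, which has probability at most $1/9$. Markov's inequality gives a weak learner.

*Lower bound.* Let $\mathcal D$ be a point mass, and draw $y_2,\dots,y_n,u_1,\dots,u_n$ uniformly and independently. Treat each trial and the final forecast as a query, and suppose that there are at most $bn/16$ queries. Success requires hitting $p_n$.

A query *skips* if it hits $p_i$, with $i\ge2$, before any $p_j$ with $j\ge i-1$ has been hit. Given the past, such a $p_i$ is uniform over the unqueried labels of its layer, of which there are at least $bn/2$. So some query skips with probability at most $1/8$.

Layer $i$ is *cheap* if $p_i$ is hit by one of the first $b/8$ queries to that layer, before any later point is hit. Until $p_i$ or a later point is hit, the answers do not depend on $u_i$. So each layer is cheap with probability at most $1/8$, and at least half of them are cheap with probability at most $1/4$.

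A successful run without skips hits all points in order. Fewer than $n/2$ layers receive more than $b/8$ queries, so at least half the layers are cheap. The success probability is therefore at most $3/8$. Since $bn=\sqrt{bN}$, the claim follows. $\square$

These dynamics have long descriptions. When descriptions are short, there is no comparable information-theoretic obstacle.

**Proposition 3 (Unbounded Forecasters).** *If an environment conforms to a family of width $c$, then a computationally unbounded forecaster succeeds with $\lceil 2c\log_2|\mathcal T|/\varepsilon\rceil$ trials.*

*Proof.* Maintain the set of dynamics consistent with the trials. At a state $s$, let $g$ be the label-by-label plurality of their responses. The current hypothesis forecasts the first fixed point of $g$, if there is one. In a trial, record this fixed point, or the refuter's label if there is none.

If $r_s$ has a fixed point but the current forecast is wrong, then with probability at least $1/c$ the outcome contradicts $g$, and the set is at least halved. The expected errors in excess of $\alpha$ therefore sum, over all trials, to at most $c\log_2|\mathcal T|$. Return the hypothesis of a uniformly chosen trial, and apply Markov's inequality. $\square$

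## 5 Computational Limits

We now show that efficient forecasters face the square root even for succinct dynamics and continuous responses. Fix $k\ge2$; all constants in this section may depend on $k$. We assume one-way functions that are secure against polynomial-size circuits.

**Theorem 3 (Optimality for Continuous Responses).** *There are environments indexed by integers $\lambda,n,d\geq 1$, with $\log_2\lambda\le n\le\lambda$, whose labels form a $k$-dimensional grid of $N=\Theta(n^k4^{kn})$ points, such that:*

*(i) all responses are continuous;*

*(ii) states and dynamics have descriptions of $O(dn\lambda)$ bits, from which successor states and fixed points can be computed in polynomial time;*

*(iii) a polynomial-time causal learner returns a member of $\mathcal T$ with expected error at most $(d+1)/(M+1)$ from $M$ examples, so that $m=O(d)$;*

*(iv) for a constant $\gamma>0$, if $d$ and $1/\varepsilon$ are polynomially bounded in $\lambda$, then every forecaster that trains and forecasts in time polynomial in $\lambda$, and uses at most*
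$$\gamma\cdot\frac{d\sqrt N}{\varepsilon\,\log^{2+k/2}N}$$
*trials, fails for all large $\lambda$.*

Two choices of $n$ are instructive. If $n$ is a large constant times $\log\lambda$, then *(iv)* covers all forecasters that run in time polynomial in $N$, and it matches Theorem 1. By Proposition 3, unbounded forecasters need only $d/\varepsilon$ times an arbitrarily small power of $N$. If $n=\lambda$, then $O(d\log^2N/\varepsilon)$ trials contain enough information, but no forecaster runs in time polylogarithmic in $N$.

### 5.1 From Walks to Responses

A *cell* is a point $z\in\{0,\dots,w-1\}^k$, identified with the cube $z+[0,1]^k$. A *walk* starts at cell $0$ and moves between cells that share a facet. Its *flow* through a facet is its net number of crossings.

**Lemma 3 (Embedding).** *For every $B$ there is an integer $\kappa$ with the following property. For $w\ge2$, let $\mathcal L$ be the grid of step $1/\kappa$ on $[-1,w]^k$. One can assign a cell $z(l)$ to each label, and a continuous response $r$ to each walk whose flows are at most $B$ in absolute value, so that:*

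*(a) $r(l)$ is efficiently computable from $l$ and the flows through the facets of $z(l)$;*

*(b) at every fixed point $l$, the cell $z(l)$ is the final cell of the walk, and $l$ is within distance 1 of that cell in the maximum norm.*

*Proof.* We use Hopf's theorem [Hatcher, 2002, Corollary 4.25]: for $k\ge2$, degree is an isomorphism $\pi_{k-1}(S^{k-1})\to\mathbb Z$. In particular, a nowhere-zero map from the boundary of a cube to $\mathbb R^k$ has a nowhere-zero extension to the cube if its degree is zero.

Give cell $0$ the region $[-1,1]^k$, and give every other cell its own cube as its region. Call the rest of $[-1,w]^k$ the *collar*. Start with the vector field
$$v(x)_i=-1+2\max(-x_i,0).$$
It equals $-\mathbf 1$ on $[0,w]^k$ and has maximum norm 1 on the collar. Its only zero is $-\frac12\mathbf 1$. Its degree is $\iota=(-1)^k$ on the boundary of region $0$, and zero on the boundary of every other region.

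On each facet shared by two cells, replace $v$ by a nowhere-zero map that equals $-\mathbf 1$ on the boundary of the facet. Choose its degree, in the boundary orientation of either cell, to be $\iota$ times the flow into that cell. The two prescriptions agree, since the orientations are opposite. Fix one such map for each axis and each flow value.

Degrees add, so the degree on the boundary of region $z$ is now
$$\iota\cdot\big(\mathbf 1[z=0]+\text{net flow into }z\big).$$
This is zero unless $z$ is the final cell. Extend $v$ continuously into each region, without zeros when the degree is zero. Up to translation there are finitely many boundary maps, independently of $w$, and we fix one extension for each.

By this finiteness, there is a constant $\theta\in(0,1]$ with $\|v\|_\infty\ge\theta$ on the collar and on every non-final region. There is also a constant $\kappa$ such that $\|v(x)-v(x')\|_\infty<\theta$ whenever $\|x-x'\|_\infty\le1/\kappa$.

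Let $r$ move coordinate $i$ of $l$ by one grid step in the direction of $v(l)_i$ if $|v(l)_i|\ge\theta$, and leave it unchanged otherwise. Neighboring labels cannot move in opposite directions. Also, $r$ maps the grid to itself, since $v_i=1$ on the face $x_i=-1$ and $v_i=-1$ on the face $x_i=w$.

Let $z(l)$ be the first cell whose region contains $l$, or cell $0$ if $l$ is in the collar. Then *(b)* follows from the choice of $\theta$. For *(a)*, use the formula for $v$ on the collar, and a table of constant size elsewhere. $\square$

### 5.2 A Hidden Tour

Let $b=2^k$, and take the complete $b$-ary tree of height $n$. Each node of height $a$ receives a cubic *box* of side $4^a$. The root receives $\{0,\dots,4^n-1\}^k$. To assign boxes to the children of a node, cut its box into $b$ cubes of half the side. Cut the $j$-th of these in the same way, and give a uniformly random piece to the $j$-th child. Boxes of equal height are disjoint.

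The depth-first tour, which traverses each edge once in each direction, has visits $0,\dots,T$, where $2b^n\le T\le4b^n$. The first and last visits to a node of height $a$ are at most $4b^a$ apart.

If visit $i$ is at a node of height $a$, draw an independent uniform point $x_i$ in its box, and set
$$z_i=(n+1)x_i+a\mathbf 1 .$$
These are cells for $w=(n+1)4^n$. *Leg $0$* goes from cell $0$ to $z_0$, and *leg $i$* goes from $z_{i-1}$ to $z_i$. Each leg adjusts the $k$ coordinates in turn. For $i\ge1$, leg $i$ corresponds to an edge of the tree, and is *owned* by the parent on that edge. An internal node owns $2b$ legs.

For a cell $y$, write $\bar y=\lfloor y/(n+1)\rfloor$. Suppose that $y$ lies on a leg whose owner has height $a$. Then $\bar y$ is in the owner's box. Moreover, $k-1$ coordinates of $y$ are copied from the ends of the leg, so some coordinate is congruent to $a$ or $a-1$ modulo $n+1$. This leaves at most $2k$ heights, with one possible owner for each.

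Every cell is therefore on at most $B=4kb+1$ legs, and Lemma 3 applies to the walk formed by legs $0,\dots,i$ for every $i$. Let $\mathsf{last}(y)$ be the largest index of a leg through $y$, or $0$ if there is none.

**Lemma 4 (Spreading).** *Condition on $x_0,\dots,x_i$ and on the boxes of the nodes visited by time $i$. For every cell $y$ and every $\ell\ge2$,*
$$\Pr[\mathsf{last}(y)\ge i+\ell]\le Cn/\ell,\qquad\text{where } C=8kb^2.$$

*Proof.* Fix a height $a\ge1$. Only one node $u$ of this height can have $\bar y$ in its box, and $u$ is determined by the binary digits of $\bar y$. Suppose that $u$ owns a leg of index at least $i+\ell$.

Consider the lowest ancestor of $u$, possibly $u$ itself, that has been visited by time $i$, and let $a'$ be its height. It is visited again at time $i+\ell$ or later, so $4b^{a'}\ge\ell$. The $a'-a$ box choices below it are still independent, so $\bar y$ is in the box of $u$ with probability at most $b^{a-a'}$.

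Now condition also on all boxes. For a leg owned by $u$ with index $j\ge i+2$, the points $x_{j-1}$ and $x_j$ are independent and uniform in cubes of side at least $4^{a-1}$. Each of the $k$ segments of the leg contains $y$ only if $k-1$ of their coordinates take prescribed values. This has probability at most $4^{-(a-1)(k-1)}\le b^{1-a}$, because $k\ge2$.

Height $a$ thus contributes at most $2b\cdot k\cdot b^{a-a'}\cdot b^{1-a}\le8kb^2/\ell$. Sum over the $n$ heights. $\square$

### 5.3 Keys

One-way functions yield pseudorandom generators [Håstad *et al.*, 1999]. Give the root a uniform seed of $\lambda$ bits. Expand the seed of each node into seeds for its children and into the node's *data*, namely its box choice and the positions of its points within its box. By the tree construction of Goldreich *et al.* [1986], the data generated from a uniform seed are indistinguishable, under oracle access, from independent uniform data.

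Consider the path from the root to the node of visit $i$. The ***key*** $K_i$ consists of:

- the time $i$;
- the boxes of the nodes on this path, and the points of their visits up to time $i$;
- the seeds of their children that are off the path and have already been toured.

A key has $O(n\lambda)$ bits. From $K_i$ one can efficiently compute $K_j$ for every $j\le i$. One can also find which of legs $0,\dots,i$ pass through a given cell, by descending through the boxes that contain it.

Given $K_i$, the remaining data are indistinguishable from fresh uniform data. To see this, replace the generator's outputs along the path by uniform strings, from the root down. This takes at most $n+1$ hybrids, and no seed on the path belongs to $K_i$. The seeds of the unvisited children of these nodes are then uniform and independent of $K_i$, so the tree construction applies to their subtrees.

Since $\mathsf{last}(y)$ is computable from the data of $O(n)$ nodes, Lemma 4 has the following consequence.

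> $(*)$ Suppose that an efficient algorithm receives $K_i$ and outputs at most $p$ cells. The expected number of these with $\mathsf{last}(y)\ge i+\ell$ is at most $pCn/\ell+\nu$, where $\nu$ is negligible in $\lambda$, uniformly over $i$ and $\ell\geq 2$.

Let $\Delta$ be the least power of two that is at least $480Ckn^2$, and let $q=\lfloor T/(2\Delta)\rfloor-1$.

**Lemma 5 (Slow Progress).** *Let $r$ be the response of the whole walk, generated from a uniform root seed. Consider an efficient algorithm that makes at most $q$ queries to the map*
$$l\mapsto\langle r(l),\,K_{\mathsf{last}(z(l))}\rangle .$$
*For large $\lambda$, it outputs a fixed point of $r$ with probability at most $1/9$.*

*Proof.* Count the output as one more query. We give the algorithm extra information. Keep a clock $\tau$, initially $0$. On a query $l$ with $z(l)=y$, set
$$\tau\leftarrow\min\{T,\ \max\{\tau+\Delta,\ \mathsf{last}(y)\}\},$$
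and return $K_\tau$. By Lemma 3(a), this determines the original answer. By Lemma 3(b), querying a fixed point brings the clock to $T$.

Call a query a *jump* if, before the update, $\mathsf{last}(y)-\tau>\Delta$, and call this difference its *length*. The other queries advance the clock by at most $T/2$ in total. Success therefore requires jumps of total length at least $T/2$.

Fix a power of two $\ell\ge\Delta/2$, and consider jumps with length in $(2\ell,4\ell]$. Such a jump starts at a clock value in $(i-\ell,i]$, for some multiple $i$ of $\ell$, and has $\mathsf{last}(y)>i+\ell$. There are at most $T/\ell$ possible values of $i$.

Fix one of them. At most $\ell/\Delta+1\le3\ell/\Delta$ queries are made while the clock is in $(i-\ell,i]$. A list of this size that contains them all can be computed from $K_i$ alone. Indeed, simulate the game using only legs $0,\dots,i$, and stop when the simulated clock exceeds $i$. The simulated and real games agree until the real clock exceeds $i$.

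By $(*)$, the expected number of these jumps for the given $i$ is at most $3Cn/\Delta+\nu$. There are at most $\log_2T\le2kn$ values of $\ell$. The expected total length of all jumps is therefore at most
$$2kn\cdot4T\cdot(3Cn/\Delta+\nu)\le T/20+8knT\nu .$$
By Markov's inequality, the success probability is at most $1/10+16kn\nu\le1/9$. $\square$

### 5.4 The Environment

*Proof of Theorem 3.* A state is a triple $\langle j,l,K\rangle$ of a *site* $j\in\{0,\dots,d\}$, a label, and a string long enough to hold a key. The recorder overwrites the label, and $f$ reads it.

A member of $\mathcal T$ is described by one key for each site, with arbitrary times. Each key determines a walk, and hence a response by Lemma 3. The successor of $\langle j,l,K\rangle$ is
$$\langle j,\ r(l),\ K_{\mathsf{last}(z(l))}\rangle,$$
where $r$, $\mathsf{last}$, and the earlier key are all computed from the key of site $j$.

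Claim *(i)* follows from Lemma 3. So does *(ii)*, since a fixed point is found by checking constantly many labels near the final cell.

For *(iii)*, keep for each site the latest key seen in a successor state, or a default key if none was seen. Suppose that a key was seen for site $j$, and that its time is at least $\mathsf{last}(z(l))$. Then the learned walk and the true walk have the same legs through $z(l)$, so the successor of $\langle j,l,K\rangle$ is predicted correctly. An error thus requires the test state to have a strictly larger value of $\mathsf{last}$ than every training state of its site. Among $M+1$ states, at most $d+1$ have this property with respect to the others. The bound follows by symmetry.

For *(iv)*, give each site the key $K_T$ of an independent uniform seed. Let $\mathcal D$ put mass $2\varepsilon/d$ on one state of each site $1,\dots,d$, and the rest on a state of site $0$. Consider an efficient forecaster that uses at most $qd/(20\varepsilon)$ trials.

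A given site $j\ge1$ receives more than $q$ trials with probability at most $1/10$. An algorithm as in Lemma 5 can simulate all other sites by itself, and stop if site $j$ exceeds $q$ trials. So the forecast at site $j$ is correct with probability at most $1/9+1/10<1/4$.

Accuracy $1-\varepsilon$ requires correct forecasts on at least half of the sites $1,\dots,d$. By Markov's inequality, this has probability below $1/2$. Hence the forecaster fails for some choice of the seeds. Finally,
$$q=\Omega(2^{kn}/n^2)=\Omega\big(\sqrt N/\log^{2+k/2}N\big).\qquad\square$$

## 6 Conclusions

A local proof that correct forecasts exist also helps to learn them, because it shows where an inadequate model is wrong. For efficient forecasters this lowers the dependence on the number of labels from linear to its square root. For continuous responses in two or more dimensions, no general efficient method does better, if one-way functions exist.

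The results have three limits. Theorem 1 saves trials, while its computation remains polynomial in $N$. The dynamics are deterministic and belong to the class, as in the original model. Finally, Theorems 2 and 3 use the model's premise that the whole successor state is observed. We leave open whether the exponent $1/2$ remains optimal when the dynamics can be learned from the predicted feature alone, and whether Theorem 1 extends to stochastic responses.
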